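\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NB}{\mathit{NB}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}
\title{Box Abstractions of Continuous Modules are Composable Around Algebraic Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite abstractions of modules can be composed into an abstraction of a control system, provided that the block diagram has no algebraic loop. We remove this restriction for loops whose signals are real, whose modules admit continuous selections, and whose abstractions return boxes on a grid. For quantizers without redundant cells, the new operator gives the best abstraction that the abstract modules justify when the nondeterminism in a loop is resolved by a continuous adversary that sees all of its signals. It remains best possible for deterministic modules if every loop is strongly connected by links that carry at least three scalar signals. That statement fails for scalar links, and its proof is a fixed point cancellation that respects the dependency graph. A variant that hides variables during composition is also sound. For each abstract input, its operation count is linear in the size of the loop and exponential only in the number of variables handled at once.
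\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ymbolic} controller synthesis replaces a continuous plant by a finite model, solves a game on that model, and transfers the strategy back through a feedback refinement relation \cite{frr}. Building the model on one grid takes time exponential in the dimension. Kim and Arcak \cite{ka} showed that the modules of a block diagram can instead be abstracted separately and then connected. Their theorem requires the diagram to be acyclic.

Many models violate this requirement. Implicit integration schemes, resistive circuits and force balances all contain signals that are determined by simultaneous equations. An abstraction of such an algebraic loop has two tasks:
\begin{enumerate}
\item \textbf{Enclose the solutions.} This can be done by intersecting the constraints of the modules.
\item \textbf{Guarantee a solution.} An abstract input may be accepted only if the equations are solvable at every concrete input that it represents.
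\end{enumerate}
The second task is the obstacle, because solvability of the quantized equations does not imply solvability of the original ones. We determine how much the abstract modules can guarantee.

\subsection{Contributions}

Modules outside loops remain as general as in \cite{ka}. Inside a loop we assume real signals on a grid, box-valued abstractions and the existence of continuous selections.
\begin{itemize}
\item \textbf{Soundness.} Theorem~\ref{t:sound} shows that composition preserves abstraction for every dependency graph. Without loops it is the theorem of \cite{ka}.
\item \textbf{Optimality.} If no quantizer cell is redundant, Theorem~\ref{t:best} shows that no sound operator using the same abstract data can accept another input or exclude another output. For general loops, soundness here includes nondeterministic modules resolved by an adversary that sees the whole loop. For loops strongly connected by links of at least three scalars, we prove the same conclusion using only deterministic modules, each reading its own inputs. This is the main technical result.
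\item \textbf{Locality.} Theorem~\ref{t:width} closes a loop by merging modules in pairs and hiding variables along the way, without traversing the grid of the whole loop. This variant is sound, but it need not be optimal.
\end{itemize}
The existence test uses the Brouwer degree, as interval methods do \cite{frz}. Section~\ref{s:related} identifies the ideas taken from earlier work. Sections~\ref{s:modules} and~\ref{s:loops} give the definitions, Section~\ref{s:main} states the results, and Section~\ref{s:examples} gives examples. The proofs are in the appendices.

\subsection{Illustration of an Algebraic Loop}

Connect the modules $y=z+\epsilon$ and $z=y$ over a bounded range. If $\epsilon>0$ is smaller than a cell, both abstractions relate every cell to itself. Their conjunction is satisfiable, yet the loop has no solution. Conjunction is therefore unsound.

Now connect $y=2z+x$ and $z=y$. This loop has the solution $y=-x$, although it maps no nondegenerate bounded interval into itself. The abstractions reveal that the residual $y-(2y+x)$ changes sign across the cells that might contain a solution. Our operator looks for the multidimensional form of this sign change.

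\section{Modules and Their Abstractions}\label{s:modules}

We use the framework of \cite{ka}. A \emph{module} is a predicate $M(i,o)$ on disjoint sets of input and output variables. Its nonblocking inputs are $\NB_M(i):=\exists o\,M(i,o)$. It is \emph{deterministic} if each input has at most one output.

Each variable $v$ has an abstract counterpart $\hat v$ and a quantization relation $Q(v,\hat v)$. We identify a value of $\hat v$ with its \emph{cell} $\{v:Q(v,\hat v)\}$. The cells cover the domain of $v$ and may overlap. Tuples are quantized componentwise.

\begin{definition}[Abstraction \cite{ka}]
We write $\hat M\preceq M$ if the following hold for all values of the variables:
\begin{align}
Q(i,\hat i)\wedge\NB_{\hat M}(\hat i)&\Rightarrow\NB_M(i),\label{e:nb}\\
Q(i,\hat i)\wedge\NB_{\hat M}(\hat i)\wedge M(i,o)\wedge Q(o,\hat o)&\Rightarrow\hat M(\hat i,\hat o).\label{e:over}
\end{align}
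\end{definition}

Hiding an output preserves this relation: $\hat M\preceq M$ implies $\exists\hat v\,\hat M\preceq\exists v\,M$ \cite[Thm.~3]{ka}. For a control system with unquantized controls and the same quantizer on the current and next state, $\preceq$ is a feedback refinement relation.

A \emph{network} is a finite family of modules with pairwise disjoint outputs. Its dependency graph has an edge $k\to l$ when module $l$ reads an output of module $k$. The strongly connected components are called \emph{blocks}, and a block with at least two modules is a \emph{loop}. Feedback from a module to itself is represented by inserting an identity module.

\section{Loops and Their Abstract Data}\label{s:loops}

Consider a loop $M_1,\dots,M_N$. Let $y=(y_1,\dots,y_n)$ list all of its outputs and let $x$ list its remaining inputs. Module $k$ produces the $d_k$ coordinates $y^k$ and reads the coordinates $u_k(y)$, together with part of $x$. The variables in $y^k$ and $u_k(y)$ are its \emph{ports}. A \emph{box} is a product of sets of consecutive cells, and we identify it with its union.

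\begin{assumption}\label{a}
The following hold in every loop.
\begin{enumerate}
\item[(a)] Each $y_j$ has domain $\R$. Its cells are the closed intervals, two of them unbounded, cut out by a finite nonempty set of breakpoints.
\item[(b)] At each nonblocking input, the output set of $\hat M_k$ is a bounded box. The module $\hat M_k$ blocks if a coordinate of $u_k(\hat y)$ is an unbounded cell.
\item[(c)] For each $x$, the relation $M_k(x,\cdot,\cdot)$ has a continuous selection on its set of nonblocking inputs.
\end{enumerate}
\end{assumption}

Bounded signal ranges are modeled by blocking. Condition (b) can always be enforced by taking bounding boxes and rejecting more inputs. Condition (c) cannot be dropped (Section~\ref{s:disc}).

Where $\hat M_k$ blocks, (\ref{e:nb}) and (\ref{e:over}) say nothing about $M_k$. In particular, they do not rule out a solution of the loop there. We allow any further knowledge to be recorded as follows.

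\begin{definition}[Envelope]
An envelope $E_k$ assigns to each abstract input of $\hat M_k$ a box, possibly empty or unbounded. It equals the output set of $\hat M_k$ at nonblocking inputs, and at all inputs it satisfies
\begin{equation}
Q(i,\hat i)\wedge M_k(i,o)\wedge Q(o,\hat o)\Rightarrow\hat o\in E_k(\hat i).\label{e:env}
\end{equation}
\end{definition}

The \emph{trivial} envelope assigns the whole space to each blocking input, so envelopes are not an additional hypothesis. The quantizers, abstract modules and envelopes form the \emph{abstract data}. A concrete network with the same variables and dependency graph is \emph{consistent} with the data if $\hat M_k\preceq M_k$ for all modules, and its loop modules satisfy (c) and (\ref{e:env}). We assume that a consistent network exists.

\section{Module Composition}\label{s:main}

\subsection{Closing a Loop}

Nondeterminism is adversarial in \cite{ka}, and we keep it so. Let $D(x)$ be the set of $y$ at which no module of the loop blocks. A \emph{resolution} at $x$ is a continuous map $f:D(x)\to\R^n$ such that $M_k(x,u_k(y),f^k(y))$ holds for all $k$ and $y$. Note that $f^k$ may depend on all of $y$. Resolutions exist by (c).

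\begin{definition}[Concrete Loop]
\[
L(x,y):=[\text{every resolution at $x$ has a fixed point}]\wedge\textstyle\bigwedge_kM_k(x,u_k(y),y^k).
\]
\end{definition}
For deterministic modules, $L$ is simply $\bigwedge_kM_k$. In general, an abstraction of $L$ is also an abstraction of $\bigwedge_kM_k$.

Now fix an abstract input $\hat x$. A cell $\hat y$ is a \emph{candidate} if $\hat y^k\in E_k(\hat x,u_k(\hat y))$ for all $k$. A candidate is \emph{exposed} if some $\hat M_k$ blocks at it. Two cells are adjacent if they share a facet. A \emph{cluster} is a connected component of the candidates, and it is \emph{sealed} if it has no exposed cell. By (b), sealed clusters are bounded.

Let $y_j$ be an output of module $k$ and let $v$ be a grid vertex. Put $s_j(v)=1$ if some cell $\hat u\ni u_k(v)$ has a nonempty envelope $E_k(\hat x,\hat u)$ whose $j$-th side lies in $(-\infty,v_j]$. Otherwise put $s_j(v)=0$.

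For a bounded cell $\hat y$ and a permutation $\pi$ of $\{1,\dots,n\}$, let $v_\pi^j$ be the vertex whose coordinates $\pi(1),\dots,\pi(j)$ are at their upper ends and whose other coordinates are at their lower ends. Define
\begin{equation}
\omega(\hat y):=\sum_\pi\operatorname{sgn}\pi\prod_{j=1}^n\big(s_j(v_\pi^j)-s_j(v_\pi^{j-1})\big),
\qquad \ind C:=\sum_{\hat y\in C}\omega(\hat y).\label{e:weight}
\end{equation}

\begin{definition}[Abstract Loop]
The input $\hat x$ is \emph{certified} if some sealed cluster has nonzero index. Set
\[
\hat L(\hat x,\hat y):=[\hat x\text{ is certified}]\wedge[\hat y\text{ is a candidate}].
\]
\end{definition}

It remains to connect the blocks. List them as $B_1,\dots,B_m$, with upstream blocks first and with each loop replaced by $L$. Let $o$ collect all outputs, and put
\begin{equation}
\Comp(M):=\bigwedge_aB_a\ \wedge\ \bigwedge_a\forall o\,\big(B_1\wedge\dots\wedge B_{a-1}\Rightarrow\NB_{B_a}\big).\label{e:comp}
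\end{equation}
This is the acyclic composition of \cite{ka,tlhl} applied to the blocks. We call its second conjunct the \emph{guard}. Outputs can be chosen block by block, so $\Comp(M)$ is nonblocking exactly where the guard holds. The abstract composition $\hat C$ is given by the same formula, using the abstract modules and the abstract loops $\hat L$.

\subsection{Main Result: Composition With Loops Is Sound and Optimal}

\begin{theorem}\label{t:sound}
Under Assumption~\ref{a}, $\hat C\preceq\Comp(M)$ for every consistent network $M$, whatever its dependency graph.
\end{theorem}

Call an edge $k\to l$ \emph{thick} if module $l$ reads at least three scalar outputs of module $k$. A loop is \emph{thick} if its thick edges alone make it strongly connected. Its other edges are unrestricted.

\begin{theorem}\label{t:best}
Let Assumption~\ref{a} hold, and suppose that every cell of every variable contains a point that lies in no other cell. Let $\hat H$ be a module with the same variables as $\hat C$. Suppose that either
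\begin{enumerate}
\item[(i)] $\hat H\preceq\Comp(M)$ for every consistent network $M$; or
\item[(ii)] every loop is thick, and $\hat H\preceq\Comp(M)$ for every consistent network $M$ of deterministic modules.
\end{enumerate}
Then $\NB_{\hat H}\Rightarrow\NB_{\hat C}$ and $\NB_{\hat H}\wedge\hat C\Rightarrow\hat H$.
\end{theorem}

Thus $\hat C$ accepts the most inputs and allows the fewest outputs among all sound compositions. Part (ii) does not depend on how an adversary is modeled. It shows that whenever the test rejects an input of a thick loop, there are ordinary continuous functions, with the given wiring and the given abstractions, whose equations have no solution. Section~\ref{s:thin} shows that (ii) fails for scalar links. We do not know whether links of two scalars suffice.

\subsection{Hiding Variables Inside a Loop}

Direct evaluation of $\hat L$ visits the grid of all $n$ variables. To avoid this, we attach integer data to each module, which can be merged and hidden along with its predicate. Fix $\hat x$.

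For one variable, take the integer combinations of its breakpoints and bounded cells, with products
\[
a\cdot a=a,\qquad a\cdot[a,b]=[a,b]=[a,b]\cdot b,
\]
and all other products zero. The sum of the breakpoints is the unit. For a set $V$ of variables, let $\mathcal A_V$ be the graded tensor product of these rings, so that cells of different variables anticommute. Its basis is the set of bounded faces of the grid. It is embedded in $\mathcal A_{V'}$, for $V'\supseteq V$, by inserting units. Let $\int_j$ be the linear map that moves the factor of $y_j$ to the front and then replaces it by $1$ if it is a cell and by $0$ if it is a breakpoint.

A \emph{table} over $V$ is a triple $(R,Z,c)$ of two predicates on cells and an element $c\in\mathcal A_V$. Module $k$ has the following table over its ports:
\[
R_k:=[\hat y^k\in E_k(\hat x,u_k(\hat y))],\qquad Z_k:=R_k\wedge\neg\NB_{\hat M_k}.
\]
To define $c_k$, put $\delta s_j:=\sum_{\text{edges }[v,v']}(s_j(v')-s_j(v))\,[v,v']$. Multiply these elements over the outputs $y_j$ of module $k$, and delete every face that lies in a cell violating $R_k$. The two operations on tables are
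\begin{align*}
\text{merge:}\quad&\big(R\wedge R',\ (Z\wedge R')\vee(R\wedge Z'),\ cc'\big),\\
\text{hide }y_j:\quad&\big(\exists\hat y_jR,\ \exists\hat y_jZ,\ \textstyle\int_jc\big).
\end{align*}
A variable may be hidden once all modules that have it as a port have been merged. The final table \emph{passes} if some connected component of $R$ contains no cell of $Z$ and the coefficients of $c$ on its cells have nonzero sum.

\begin{theorem}\label{t:width}
Under Assumption~\ref{a}, merge the tables of a loop along any binary tree, hiding a set $h$ of variables along the way. Then
\[
[\text{the final table passes}]\wedge R\ \preceq\ \exists h\,L,
\]
and the left side equals $\hat L$ when $h$ is empty. If every table has at most $w$ variables, each with at most $\kappa$ cells, the computation takes $O(nw^2(3\kappa)^w)$ arithmetic and Boolean operations for each $\hat x$.
\end{theorem}

This module may replace $\hat L$ in Theorem~\ref{t:sound} if no other block reads $h$. Hiding can join clusters and so lose a certificate. For well-posed loops, no certificate is lost on fine grids.

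\begin{corollary}\label{c:conv}
Suppose that a loop is given by $y=f(x,y)$, where $x$ ranges over a compact metric space and $f$ is continuous for $y\in Y=\prod_jY_j$. Here $Y_j$ is a compact interval if $y_j$ is read in the loop, and $Y_j=\R$ otherwise. A module blocks exactly when one of its inputs leaves its interval. Suppose that for each $x$ there is exactly one solution $y^*(x)$, that it is interior to $Y$, and that its fixed point index is nonzero.

Call the abstract data \emph{$\eta$-precise} if each $\hat M_k$ accepts every cell inside the domain of $M_k$, and its envelope is empty on cells that miss this domain and has diameter at most $\eta$ on all other cells. For every $\epsilon>0$ there is an $\eta>0$ such that, for $\eta$-precise data and any hiding, the final table passes at every nonempty cell $\hat x$, and all candidates lie within $\epsilon$ of $y^*(x)$ for every $x\in\hat x$.
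\end{corollary}

Distances are in the maximum norm. The index condition holds, for example, if $f$ is $C^1$ in $y$ and $\Id-D_yf$ is invertible at the solution.

\section{Related Work}\label{s:related}

The composition theorems of \cite{ka} and of its successor \cite{kas} concern acyclic diagrams. They build on relational interfaces \cite{tlhl}, where an input may be closed by feedback only if the output connected to it does not depend on the current input. Preoteasa and Tripakis \cite{pt} define an instantaneous feedback that preserves refinement by iterating from an unknown value. It rejects loops in which every module needs a known loop input to produce a known output, as in our illustration. The symbolic feedback of \cite{rcrs} and the recent block diagram framework of \cite{cbd} also exclude algebraic loops.

The idea of merging undecided boxes and testing the degree on their union appears in Franek, Ratschan and Zgliczy\'nski \cite{frz}. They prove that the test eventually succeeds on robustly solvable systems, and Corollary~\ref{c:conv} is an analogue of that result. Franek and Kr\v{c}\'al \cite{fk} characterize robust solvability by an extension problem. Our Lemma~\ref{l:hopf}, which gives Theorem~\ref{t:best}(i), adapts their argument and Hopf's extension theorem to envelopes and blocking. Formulas for the degree in terms of signs go back at least to Stenger \cite{stenger}. The product in $\mathcal A_V$ is the cubical cup product \cite{km}, and the scheme of Theorem~\ref{t:width} is variable elimination \cite{dechter} applied to it.

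The converse statements in \cite{frz,fk}, like O'Neill's theorem \cite{oneill}, allow each equation to be perturbed as a function of all the unknowns. Such a perturbation rewires the diagram, so it cannot prove Theorem~\ref{t:best}(ii). Restricting the perturbations can make a solution set of index zero unavoidable, as is known for games \cite{hh}; the converse for games in \cite{glp} adds duplicate strategies. Our Lemma~\ref{l:thick} keeps the variables and the wiring fixed. It borrows from Wecken's theorem the plan of cancelling fixed points along an arc in dimension at least three \cite{jiang}. The new difficulty is that a local change to one module changes the loop on a whole cylinder of values, where further solutions may appear. We know of no earlier converse of this kind for general dependency graphs.

\section{Examples}\label{s:examples}

\subsection{An Expanding Ring}

Let $N\ge2$ and
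\[
y_k=\phi(y_{k-1})+x_k,\qquad\phi(t)=2t+\tfrac12\sin t,\qquad x_k\in[-1,1],
\]
with indices modulo $N$. Each module blocks when $|y_{k-1}|>3$. Since $\phi'\ge3/2$, no bounded box with interior is invariant. Solving the equations backwards gives a contraction, so there is a unique solution, and it satisfies $|y^*|\le2$. Its index is $\operatorname{sgn}(1-\prod_k\phi'(y_k^*))=-1$.

A point with residual at most $\eta$ lies within $2\eta$ of $y^*$. For $\eta$-precise data, all candidates therefore lie within $3\eta$ of $y^*$. If $\eta\le1/3$, none is exposed, and every input is accepted. This precision does not depend on $N$. Merging around the ring and retaining one output uses $w\le3$. Each abstract input then costs $O(N\kappa^3)$ operations, whereas the grid of the loop has $\kappa^N$ cells.

\subsection{Continuity Is Needed}\label{s:disc}

Drop (c), and fix any abstract data for a loop. At each input that a module must accept, (\ref{e:env}) allows a nonempty open box of outputs. Choose a cycle of scalar variables, each read by the module that produces the next. Let each variable be rational exactly when its predecessor is, except at one place in the cycle, where the rule is reversed. These deterministic modules satisfy (\ref{e:nb})--(\ref{e:env}) and have no common solution. Hence no sound operator could accept any input.

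\subsection{Scalar Links}\label{s:thin}

Let $y=f(z)$ and $z=g(y)$ be scalar, with unit cells and trivial envelopes. Their abstractions are as follows, and they block on all other cells:
\begin{align*}
f:\quad&[0,1]\mapsto[0,1],\quad[1,2]\mapsto[0,9],\quad[2,3]\mapsto[0,9],\quad[3,4]\mapsto[8,9];\\
g:\quad&[1,2]\mapsto[0,1],\quad[2,3]\mapsto[0,3],\quad[3,4]\mapsto[2,3],\\
&[5,6]\mapsto[1,2],\quad[6,7]\mapsto[1,4],\quad[7,8]\mapsto[3,4].
\end{align*}
All six unexposed candidates are connected to exposed cells with $\hat y=[4,5]$, so the test fails.

Nevertheless, every consistent deterministic pair has a solution. Since $f(1)<1$ and $f(3)>8$, there are $1\le a<b<c<d\le3$ such that $f$ maps $[a,b]$ onto $[2,3]$ and $[c,d]$ onto $[6,7]$, with the endpoints in that order. If there were no solution, $g(f(z))-z$ would keep its sign on each interval. From $g(2)<1\le a$ we would get $b>g(3)>2$. From $g(7)>3\ge d$ we would get $c<g(6)<2$. This contradicts $b<c$. Thus thickness cannot be omitted from Theorem~\ref{t:best}(ii).

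\appendices

\section{Proof of Theorem~\ref{t:sound}}

We use standard facts about degree, cup products, Sard's theorem and general position \cite{hatcher,hirsch}. Fix a loop and a nonempty cell $\hat x$. Let $P_k$ be the union of the cells $\hat u$ that $\hat M_k$ accepts at $\hat x$; it is compact. Put
\[
P:=\{y:u_k(y)\in P_k\text{ for all }k\},\qquad
F_k(u):=\bigcap_{\hat u\ni u}\operatorname{int}E_k(\hat x,\hat u),\qquad
F(y):=\prod_kF_k(u_k(y)).
\]
The sets $F_k(u)$ are open and convex. The graph of $F_k$ is open, because $F_k(u')\supseteq F_k(u)$ for $u'$ near $u$. A point is interior to a box exactly when all cells containing it belong to the box. Hence (\ref{e:env}) at $\hat x$ says that all outputs at $u$ lie in $F_k(u)$, and
\begin{equation}
y\in F(y)\iff\text{every cell containing $y$ is a candidate}.\label{e:inner}
\end{equation}
A \emph{selection} is a continuous $f:P\to\R^n$ with $f(y)\in F(y)$. By (\ref{e:nb}) and (\ref{e:env}), every resolution at a point of $\hat x$ restricts to a selection.

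\begin{lemma}\label{l:deg}
Let $f$ be a selection and let $C$ be a sealed cluster with union $|C|$. Then $f$ has no fixed point on $\partial|C|$, and $\deg(\Id-f,\operatorname{int}|C|,0)=\ind C$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a bounded face in $P$ that lies in a cell $\hat y'$ violating $R_k$. The envelope of module $k$ at $\hat y'$ is nonempty, since it contains $f^k(\sigma)$. So for some output $y_j$ of that module, the interval $\hat y'_j$ lies above or below the $j$-th side of the envelope.

In the first case, $y_j>f_j(y)$ on $\sigma$, and $s_j=1$ at its vertices. In the second, $y_j<f_j(y)$ on $\sigma$. Then $s_j=0$ at its vertices, because $s_j(v)=1$ would force $v_j>f_j(v)$. We have shown:
\begin{quote}
$(*)$ For some output $y_j$ of module $k$, the label $s_j$ is constant on $\sigma$, and $s_j-\frac12$ has the strict sign of $y_j-f_j(y)$ throughout $\sigma$.
\end{quote}
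The boundary of $|C|$ is a union of facets shared with noncandidates, so $(*)$ applies to each of them.

Triangulate the cells by the simplices $[v_\pi^0,\dots,v_\pi^n]$. Their sum with signs $\operatorname{sgn}\pi$ is the fundamental cycle of $(|C|,\partial|C|)$. Let $\psi:|C|\to[0,1]^n$ interpolate $(s_1,\dots,s_n)$ linearly on each simplex. By $(*)$, the linear homotopy from $\Id-f$ to $\psi-(\frac12,\dots,\frac12)$ has no zero on the boundary, and $\psi$ maps that boundary into $\partial[0,1]^n$.

The orientation class of the cube is the product of the orientation classes of its $n$ intervals. The simplicial map $\psi_j$ pulls the $j$-th class back to the coboundary of $s_j$, relative to $\psi_j^{-1}\{0,1\}$. The degree is therefore the value of the cup product of these coboundaries on the fundamental cycle. By the Alexander--Whitney formula, this value is (\ref{e:weight}).
\end{proof}

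\begin{proof}[Proof of Theorem~\ref{t:sound}]
If $\hat x$ is certified and $x\in\hat x$, Lemma~\ref{l:deg} gives a fixed point of every resolution at $x$. Resolutions exist, so $L$ does not block at $x$. By (\ref{e:env}), every cell containing a solution is a candidate. Thus $\hat L\preceq L$, and so $\hat B_a\preceq B_a$ for every block.

The rest is the acyclic argument of \cite{ka}. Take related network inputs at which the abstract guard holds. Take any concrete outputs and any abstract outputs related to them. We claim that if $B_1,\dots,B_{a-1}$ hold, then so do $\hat B_1,\dots,\hat B_{a-1}$. Given this for $a$, the abstract guard yields $\NB_{\hat B_a}$. Then (\ref{e:nb}) yields $\NB_{B_a}$, and (\ref{e:over}) yields $B_a\Rightarrow\hat B_a$, which completes the induction. Every concrete assignment has a related abstract one, so the concrete guard holds. The same induction gives (\ref{e:over}) for the composition.
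\end{proof}

\section{Proof of Theorem~\ref{t:best}}

\begin{lemma}\label{l:hopf}
If $\hat x$ is not certified, some selection has no fixed point.
\end{lemma}

\begin{proof}
Let $f$ be a selection and let $K$ be the union of the noncandidates. By (\ref{e:inner}), $\Id-f$ has no zero on $P\cap K$. The faces of $P$ not contained in $K$ are bounded, and those of dimension $n$ are the unexposed candidates. Since $n\ge2$ and $\R^n\setminus0$ is $(n-2)$-connected, the restriction of $\Id-f$ to $P\cap K$ extends without zeros over all faces of $P$ of dimension less than $n$.

The boundary of each unexposed candidate now has a winding number. Changing the extension inside a facet shared by two candidates transfers any chosen integer across that facet. In a sealed cluster, the winding numbers sum to zero by Lemma~\ref{l:deg}, so transfers along a spanning tree make them all zero. In any other cluster, transfer them to exposed cells, whose interiors lie outside $P$. The cells can then be filled. This gives a continuous $h:P\to\R^n\setminus0$ that equals $\Id-f$ on $P\cap K$.

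The set $\{\lambda\in(0,1]:y-\lambda h(y)\in F(y)\}$ is convex. It contains $1$ if $y\in K$, and it contains all small $\lambda$ otherwise. A value that works at $y$ also works near $y$. A partition of unity gives a continuous choice $\lambda(y)$, and $y\mapsto y-\lambda(y)h(y)$ is the required selection.
\end{proof}

The next lemma is proved in Appendix~\ref{app:thick}.

\begin{lemma}\label{l:thick}
If the loop is thick and $\hat x$ is not certified, there are smooth maps $f_k$ with $f_k(u)\in F_k(u)$ on $P_k$ such that $y\mapsto(f_k(u_k(y)))_k$ has no fixed point in $P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:best}]
For every cell of every variable, choose a point in no other cell, and call it the representative of that cell. Start from a consistent network. Make it deterministic by taking selections, continuous ones in the loops. We can alter any one block, preserving consistency, to obtain either of the following.
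\begin{enumerate}
\item[(A)] If $\hat B(\hat x,\hat y)$ holds, then $B(x,y)$ holds at the representatives, and the block is deterministic.
\item[(B)] If $\hat B$ blocks at $\hat x$, then $B$ blocks at the representative $x$. The block is deterministic unless it is a loop that is not thick.
\end{enumerate}
For a single module, it suffices to redefine its value at $x$. For a loop, we alter the modules only at $x$, where only the data at $\hat x$ constrain them.

For (A), restrict the selection of module $k$ to $P_k$. If $u_k(y)\in P_k$, blend it with the constant $y^k$ in a small ball inside the cell of $u_k(y)$. This is allowed because $F_k$ is constant and convex there. If $u_k(y)\notin P_k$, add $u_k(y)$ to the domain as an isolated point with output $y^k$. This respects (\ref{e:env}) because $\hat y$ is a candidate.

For (B), let module $k$ block outside $P_k$. On $P_k$, let it allow all of $F_k(u)$. Lemma~\ref{l:hopf} then gives a resolution with no fixed point. If the loop is thick, use the functions of Lemma~\ref{l:thick} instead.

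Suppose that $\hat C$ blocks at a network input. Its guard fails, so for some abstract outputs and some $a$, the blocks $\hat B_1,\dots,\hat B_{a-1}$ hold and $\hat B_a$ blocks. Apply (A) to the former and (B) to the latter. The concrete guard then fails at the representative input, so $\hat H$ blocks by (\ref{e:nb}).

Suppose instead that $\hat C$ holds at an assignment whose input is accepted by $\hat H$. Apply (A) to all blocks. The concrete guard holds by Theorem~\ref{t:sound}, so $\Comp(M)$ holds at the representatives. Then $\hat H$ holds at the assignment by (\ref{e:over}).
\end{proof}

\section{Cancelling Fixed Points in a Thick Loop}\label{app:thick}

We prove Lemma~\ref{l:thick}. The plan is to join a fixed point by an arc to one of opposite index, or to the complement of $P$. All modules but one are made to follow the arc, and the last one then removes the fixed point.

Put $G_k(u)=F_k(u)$ for $u\in P_k$, and $G_k(u)=\R^{d_k}$ otherwise. These sets are convex, and the graph of $G_k$ is open. A \emph{realization} is a map $f=(f_k\circ u_k)_k$ with $f_k$ smooth and $f_k(u)\in G_k(u)$ for all $u$. Realizations exist, by smooth approximation of the continuous selections on the compact sets $P_k$. A small change of a realization on these sets is again a realization.

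Unless stated otherwise, ``fixed point'' means a fixed point in $P$. By Assumption~\ref{a}(b), the fixed points of all realizations lie in one compact set. A realization is \emph{regular} if its fixed points are nondegenerate and interior to cells. By Sard's theorem, adding almost any small constant makes a realization regular. Regularity and the number of fixed points persist under $C^1$-small changes.

Take a regular $f$ with as few fixed points as possible, and suppose that it has a fixed point $p$. We will construct a regular realization with fewer.

For each thick edge, choose three of the variables that it carries and call them a \emph{channel}. Choose a module $r$, the \emph{root}, and let $e$ be the unit vector of a variable in a channel leaving $r$. A \emph{root vector} is a vector supported on the outputs of $r$. A matrix is \emph{structured} if the rows of each module involve only its inputs. For a set $T$ of modules, write $d(T)=\sum_{k\in T}d_k$.

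\subsection*{Step 1: General position}

We may assume that distinct fixed points differ in every coordinate. To see this, add a small affine function to each $f_k$. Pairs of points that agree exactly in a nonempty proper set $S$ of coordinates form a manifold of dimension $2n-|S|$. Let $S'$ be the set of outputs of those modules whose inputs all lie in $S$. If both points are fixed, then $S'\subseteq S$. Equality is impossible, since those modules would form a nonempty proper set closed under predecessors. For each pair, being fixed imposes at least $2n-|S'|>2n-|S|$ independent conditions on the affine coefficients. Hence almost no choice of coefficients admits such a pair.

We may also assume that $(\Id-Df)^{-1}e$ has no zero coordinate at any fixed point. Each coordinate of $(\Id-A)^{-1}e$ is a rational function of the structured matrix $A$. It is not identically zero, as one sees by taking the adjacency matrix of a simple path from the variable of $e$ to that coordinate. The derivatives at the different fixed points can be perturbed independently, because these points have different inputs to every module.

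\subsection*{Step 2: The arc}

The point $p$ lies in an unexposed candidate. There are two cases.
\begin{itemize}
\item \emph{Case I: its cluster is sealed.} The index is zero, so by Lemma~\ref{l:deg} the cluster contains a fixed point $q$ at which $\det(\Id-Df)$ has the opposite sign. Put $I=[-\delta,1+\delta]$ and $J=(\delta,1-\delta)$.
\item \emph{Case II: its cluster is not sealed.} Let $q$ be an interior point of an exposed cell of the cluster, so that $q\notin P$. Put $I=[-\delta,1]$ and $J=(\delta,1]$.
\end{itemize}
The fixed points other than $p$ and $q$ are called \emph{spectators}. Let $g$ be a smooth function on $I$ that is positive on $J$, equals $t$ on $[-\delta,\delta]$, and in Case I equals $1-t$ on $[1-\delta,1+\delta]$.

We construct a smooth arc $\gamma:I\to\{y:y\in F(y)\}$ from $\gamma(0)=p$ to $\gamma(1)=q$. Write $\beta(t):=\gamma(t)-f(\gamma(t))$ for its residual under the current $f$. On $I\setminus J$, define $\gamma$ by the inverse function theorem so that
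\begin{equation}
\beta(t)=g(t)e.\label{e:ends}
\end{equation}
Choose $\delta$ so small that $\Id-Df$ is invertible on these end pieces. By Step 1, we can also arrange that every coordinate has nonzero derivative on each piece, and that its ranges on the pieces are disjoint from each other and from its values at the spectators.

By (\ref{e:inner}), the arc can be completed through the cells and shared facets of the cluster. A generic curve in $\R^3$ is embedded and avoids a given finite set. We may therefore assume that, for every channel $\theta$, the projection $\gamma_\theta$ is an embedding that avoids the projections of the spectators.

Finally, add $\rho(t)a$ to $\gamma$, where $a$ is a small root vector and the smooth function $\rho\ge0$ is positive exactly on $J$. In Case II, this moves $q$ slightly and keeps it outside $P$. The curve $f^r\circ\gamma$ is unchanged, since $r$ does not read its own outputs. For almost every $a$,
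\begin{equation}
\gamma_\theta(t)\ne f_\theta(\gamma(t'))\quad\text{for all }t\in J,\ t'\in I\text{ and all channels $\theta$ leaving }r.\label{e:miss}
\end{equation}
Indeed, the excluded values of $a_\theta\in\R^3$ form a smooth two-parameter family.

Put $\Gamma_k=u_k(\gamma(I))$. For each channel, choose a smooth $\tau_\theta:\R^3\to\R$ with $\tau_\theta(\gamma_\theta(t))=t$. Using one channel entering $k$, we get a smooth $\tau_k$ with $\tau_k(u_k(\gamma(t)))=t$. Let $\chi_{k,\eta}$ be a smooth function with values in $[0,1]$ that equals $1$ near $\Gamma_k$ and vanishes at distance at least $\eta$ from it. Functions of $t\in I$ are extended smoothly to $\R$ when needed.

\subsection*{Step 3: Excluding distant solutions}

Fix a module $i$ and a smooth map $\sigma(t,s)$ with values in $\R^{d_i}$. A \emph{ghost} is a point $y$ such that, for some $t\in I$ and $s\in[0,1]$,
\[
u_i(y)=u_i(\gamma(t)),\qquad y^i=\sigma(t,s),\qquad y^k=f^k(y)\quad(k\ne i).
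\]

\emph{Claim. After an arbitrarily $C^1$-small change of $f$ that preserves its values and derivatives along $\gamma$, every ghost satisfies $u_k(y)\in\Gamma_k$ for all $k$.}

Replace $f_k$ by $f_k+\rho_ka_k$, where $a_k\in\R^{d_k}$ and the smooth function $\rho_k\ge0$ vanishes exactly on $\Gamma_k$. Consider the ghosts for which $T=\{k:u_k(y)\in\Gamma_k\}$ is a given set with nonempty complement $U$. Note that $i\in T$. For $k\in T$, write $u_k(y)=u_k(\gamma(t_k))$.

Order $T$ by distance from $U$ along thick edges. Each $k\in T$ has a channel $\theta$ coming from $U$ or from an earlier member of $T$. This channel determines $t_k=\tau_\theta(y_\theta)$, and hence $y^k$, which is $f^k(\gamma(t_k))$ or $\sigma(t_k,s)$. Thus $y$ is a smooth function of $(y^U,s)$ that does not involve the $a_k$.

At least one channel from $U$ to $T$ is confined to a curve. So $(y^U,s)$ ranges over a manifold of dimension $d(U)-2+1$. The equations of the modules in $U$ give
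\[
a_k=\frac{y^k-f^k(y)}{\rho_k(u_k(y))}\qquad(k\in U).
\]
These values form a null set in $\R^{d(U)}$. There are finitely many sets $T$, so the claim follows. A small change of this kind preserves all properties obtained in Step 2.

\subsection*{Step 4: Making the other modules follow the arc}

Treat the modules $i\ne r$ in order of distance from $r$ along thick edges. Apply Step 3 with $\sigma(t,s)=f^i(\gamma(t))+s\beta^i(t)$. Then replace $f_i(u)$ by
\[
f_i(u)+\chi_{i,\eta}(u)\,\beta^i(\tau_i(u)).
\]
The new module satisfies $f^i(\gamma(t))=\gamma^i(t)$. Both ends of the segment $\sigma(t,\cdot)$ lie in $G_i(u_i(\gamma(t)))$, so the new map is a realization for small $\eta$. By (\ref{e:ends}), $\beta^i$ vanishes on $I\setminus J$. For small $\eta$, the map is therefore unchanged near all existing fixed points, and its derivative is unchanged along the end pieces.

Suppose that new fixed points occur for a sequence $\eta\to0$. A subsequence converges to a ghost $y\in P$. Its parameter $t$ is not $0$, and in Case I it is not $1$, because $\beta^i$ vanishes near those values. By Step 3, $u_k(y)=u_k(\gamma(t_k))$ for all $k$, with $t_i=t$.

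Take a shortest thick path $r\to k_1\to\dots\to k_m=i$. Its intermediate modules already follow the arc. Since the channel projections are injective, $t_{k_1}=\dots=t_{k_m}=t$. For the first channel $\theta$ of the path, this gives
\[
\gamma_\theta(t)=y_\theta=f_\theta(\gamma(t_r)).
\]
By (\ref{e:miss}), $t\notin J$. Then $\beta^i(t)=0$, so $y$ was already a fixed point. But no existing fixed point has $\theta$-projection $\gamma_\theta(t)$ for such a $t$. Hence small $\eta$ creates no fixed point.

After all modules $i\ne r$ have been treated, $\beta(t)$ is a root vector for every $t$. Properties (\ref{e:ends}) and (\ref{e:miss}) still hold.

\subsection*{Step 5: The derivative along the arc}

Put $\tau=\tau_r\circ u_r$ and $\tilde f=f+\beta\circ\tau$. Then $\tilde f(\gamma(t))=\gamma(t)$ on $I$. Let $d\tau_t$ be the derivative of $\tau$ at $\gamma(t)$, and put
\[
H(t):=\Id-D\tilde f(\gamma(t))=\Id-Df(\gamma(t))-\beta'(t)\,d\tau_t.
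\]
This matrix belongs to the affine space $\mathcal H_v=\{\Id-A:A\text{ structured},\ Av=v\}$ with $v=\gamma'(t)$. The vector $v$ is nonzero on every channel.

Call a matrix \emph{good} if it has rank $n-1$ and some root vector lies outside its range. On $I\setminus J$, the matrix $H(t)+g'(t)e\,d\tau_t$ is invertible, so $H(t)$ is good there.

\emph{Claim. The matrices in $\mathcal H_v$ that are not good form a closed semialgebraic set of codimension at least two.}

Let $\mathcal L$ be the linear space of matrices $H$ with $Hv=0$ in which the rows of each module involve only its ports. Its members with invertible diagonal blocks form an open set, which left multiplication identifies with $\prod_kGL(d_k)\times\mathcal H_v$. This multiplication preserves goodness, so it suffices to count in $\mathcal L$.

For a set $T$ of modules, let $W_T$ be the space of vectors that are multiples of $v$ on the ports of each $k\in T$. If $T$ contains every module, the channels force all the multiples to agree, so $W_T=\R v$. If $T$ is nonempty and proper, the ordering in Step 3 shows that a member of $W_T$ is determined by its coordinates at the outputs of the other modules. One channel among those coordinates is confined to a line. Hence
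\begin{equation}
\dim W_T\le n-d(T)-2.\label{e:dim}
\end{equation}
A matrix in $\mathcal L$ can fail to be good in two ways.
\begin{itemize}
\item There is a vector $\xi\notin\R v$ with $H\xi=0$. Let $T$ be the set of modules on whose ports $\xi$ is a multiple of $v$; it is proper. The equation imposes $n-d(T)$ independent conditions on $H$. The planes spanned by $v$ and such a $\xi$ form a family of dimension at most $n-d(T)-2$. This follows from (\ref{e:dim}) if $T\ne\emptyset$, and from the dimension of the projective space of $\R^n/\R v$ otherwise.
\item There is a row vector $\lambda\ne0$ with $\lambda^r=0$ and $\lambda H=0$. Let $T=\{k:\lambda^k\ne0\}$, which is nonempty and proper. As $H$ ranges over $\mathcal L$, the row $\lambda H$ ranges over the annihilator of $W_T$. By (\ref{e:dim}), the equation imposes at least $d(T)+2$ conditions, while $\lambda$ has $d(T)$ parameters.
\end{itemize}
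In both cases the codimension is at least two, which proves the claim.

The spaces $\mathcal H_{\gamma'(t)}$ form a smooth affine bundle over $I$. By the claim, the good matrices form an open subset with nonempty connected fibers. There is therefore a smooth good section $H^*(t)$ that equals $H(t)$ outside a compact subset of $J$. To obtain it, take local sections on consecutive intervals and join each to the next by a path in one fiber, traversed in a sufficiently short time.

The difference $B(t)=H(t)-H^*(t)$ is structured and annihilates $\gamma'(t)$. Let $B_k(t)$ be its block for module $k$, and add to each $f_k$ the function
\[
\chi_{k,\eta}(u)\,B_k(\tau_k(u))\,\big(u-u_k(\gamma(\tau_k(u)))\big).
\]
This function vanishes on $\Gamma_k$ and has derivative $B_k(t)$ there. Its size is $O(\eta)$, and for small $\eta$ it vanishes on fixed neighborhoods of the inputs at all fixed points. The fixed points are thus unchanged, and we may assume that $H(t)$ is good on all of $I$.

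Since $\det H(t)=0$, the function $\Delta_t(\ell):=\det(H(t)+\ell\,d\tau_t)$ is linear in $\ell$. Since $d\tau_t\gamma'(t)=1$, it is nonzero exactly when $\ell$ is outside the range of $H(t)$. On $I\setminus J$,
\[
g'(t)\,\Delta_t(e)=\det\big(\Id-Df(\gamma(t))\big).
\]
In Case I, both $g'$ and this determinant have opposite signs on the two end pieces. So in either case $\Delta_t(e)$ has a single sign on $I\setminus J$. The root vectors on which $\Delta_t$ has this sign form a nonempty convex set. A partition of unity gives smooth root vectors $\ell(t)$, outside the range of $H(t)$, with $\ell=e$ on $I\setminus J$.

\subsection*{Step 6: Cancellation}

Let $\mathcal N$ be the space of root vectors that vanish on every variable read in the loop. It has codimension at least three among root vectors, so its complement is simply connected. Since $H(t)$ is the identity on $\mathcal N$, we have $\ell(t)\notin\mathcal N$. By (\ref{e:miss}), $\beta(t)\notin\mathcal N$ for $t\in J$.

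For a small $\zeta>0$, define a smooth homotopy $b(t,s)$ of root vectors, with $0\le s\le1$, in three stages.
\begin{enumerate}
\item Scale $\beta$ down to $\zeta\beta$.
\item Apply $\zeta$ times a homotopy from $\beta$ to $g\ell$ that is stationary outside $J$ and avoids $\mathcal N$ on $J$.
\item Move linearly from $\zeta g\ell$ to $-\zeta\ell$.
\end{enumerate}
Then $b(t,0)=\beta(t)$ and $b(t,1)\ne0$. If $b(t,s)\in\mathcal N$, then $b(t,s)=0$, the parameter $t$ lies in $[0,1]$, and $b$ is a multiple of $\ell$ near $(t,s)$. By convexity in the first stage and smallness of $\zeta$ in the others, $\gamma^r(t)-b^r(t,s)\in G_r(u_r(\gamma(t)))$.

Apply Step 3 with $i=r$ and $\sigma=\gamma^r-b^r$. This does not change $\beta$ or $H$. Extend $b$ in $t$, keeping $b(t,0)=\beta(t)$, and set
\[
f_\eta(y):=\tilde f(y)-b\big(\tau(y),\chi_{r,\eta}(u_r(y))\big).
\]
For small $\eta$ this is a realization. It equals $f$ where the cutoff vanishes, and in particular near the spectators. The cutoff equals $1$ at $p$ and $q$. It remains to exclude fixed points at which the cutoff is positive.

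Suppose that such points $y_\eta$ exist for a sequence $\eta\to0$. Pass to a subsequence along which they and their cutoff values converge. The limit is a ghost $y\in P$, with parameters $(t,s)$. By Step 3, $u_k(y)=u_k(\gamma(t_k))$ for all $k$. All modules other than $r$ follow the arc, so a shortest thick path from $k$ to $r$ shows that $t_k=t_r=t$.

Thus $y$ agrees with $\gamma(t)$ in every variable read in the loop, and $y=\gamma(t)-b(t,s)$. It follows that $b(t,s)\in\mathcal N$. Hence $b(t,s)=0$, $y=\gamma(t)$ and $t\in[0,1]$. In Case II we have $t\ne1$, since $y\in P$. So $t$ is interior to $I$ in both cases.

Near $(t,s)$, the homotopy $b$ is a multiple of $\ell$. For small $\eta$, the point $y_\eta$ therefore satisfies
\[
y_\eta-\tilde f(y_\eta)+\mu_\eta\,\ell(\tau(y_\eta))=0,\qquad\mu_\eta\to0.
\]
The derivative of the left side with respect to $(y,\mu)$ at $(\gamma(t),0)$ is $[H(t)\ \ \ell(t)]$, which is surjective. Its zero set near that point is a single curve, and that curve is $\gamma\times\{0\}$. So $y_\eta\in\gamma(I)$ and $\mu_\eta=0$. But on $\gamma(I)$ the cutoff equals $1$, and $b(\cdot,1)$ has no zero. This is a contradiction.

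For small $\eta$, the fixed points of $f_\eta$ are therefore exactly the spectators, and $f_\eta$ is regular. This contradicts the minimality of $f$ and proves Lemma~\ref{l:thick}.\hfill$\square$

\section{Proofs of Theorem~\ref{t:width} and Corollary~\ref{c:conv}}

\begin{proof}[Proof of Theorem~\ref{t:width}]
Number the modules, and their outputs, in the order of the leaves of the tree. By Lemma~\ref{l:deg}, the index of a sealed cluster does not depend on this numbering.

First suppose that nothing is hidden. Then $R$ and $Z$ describe the candidates and the exposed cells. A product of $n$ edges is a nonzero multiple of a cell only if the edges form one of its paths $v_\pi^0,\dots,v_\pi^n$, and the multiple is then $\operatorname{sgn}\pi$. So the coefficient of $\hat y$ in $\delta s_1\cdots\delta s_n$ is $\omega(\hat y)$.

The deletions in the $c_k$ make the coefficient of every noncandidate in $c_1\cdots c_N$ zero. They do not affect an unexposed candidate. Indeed, by $(*)$, some label of module $k$ is constant on each deleted face of such a cell, so that face already had coefficient zero. The table therefore passes exactly when $\hat x$ is certified.

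Now allow hiding. If $c'$ is homogeneous and does not involve $y_j$, then
\[
\textstyle\int_j(cc')=(\int_jc)\,c',\qquad\int_j(c'c)=(-1)^{\deg c'}c'\int_jc.
\]
Existential quantifiers likewise commute with conjunction by predicates that do not involve the quantified variable. Up to one overall sign, the final table is thus the one obtained by doing all hiding last.

Adjacent cells project to equal or adjacent cells. The candidates above a component of the final $R$ therefore form a union of clusters. If the component avoids $Z$, all these clusters are sealed, and its coefficient sum is, up to sign, the sum of their indices. If the table passes, one of these indices is nonzero, so $\hat x$ is certified. The abstraction relation follows from $\hat L\preceq L$ by hiding.

There are $O(n)$ products and hiding steps, including those that build the $c_k$. Each variable has at most $3\kappa$ pairs of basis elements with nonzero product. A product therefore has at most $(3\kappa)^w$ terms, each computed in $O(w^2)$ operations. Computing a label table, hiding a variable and finding the final components all fit within the same bound.
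\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:conv}]
A candidate has diameter at most $\eta$, since its sides lie in the envelopes. It contains a point $y\in Y$, since all of its envelopes are nonempty. For $x\in\hat x$, both $y^k$ and $f^k(x,y)$ lie in the same envelope. Hence $|y-f(x,y)|\le\eta$.

By compactness and uniqueness, $y^*$ is continuous, and such points $y$ approach $y^*(x)$ uniformly as $\eta\to0$. The range of $y^*$ is a compact subset of the interior of $Y$. For small $\eta$, all candidates therefore lie in $Y$ and within $\epsilon$ of $y^*(x)$, and none is exposed.

By Lemma~\ref{l:deg}, exactly one cluster contains $y^*(x)$ in its interior. Its index is that of $y^*(x)$, and every other cluster has index zero. The component of the final table that contains its projection has nonzero coefficient sum, so the table passes.
\end{proof}

\begin{thebibliography}{99}
\bibitem{frr} G. Reissig, A. Weber, and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. \emph{IEEE Trans. Automat. Control}, 62(4), 2017.
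\bibitem{ka} E. S. Kim and M. Arcak. Abstractions for symbolic controller synthesis are composable. arXiv:1807.09973, 2018.
\bibitem{frz} P. Franek, S. Ratschan, and P. Zgliczy\'nski. Quasi-decidability of a fragment of the first-order theory of real numbers. \emph{J. Automat. Reason.}, 57, 2016. arXiv:1309.6280.
\bibitem{tlhl} S. Tripakis, B. Lickly, T. A. Henzinger, and E. A. Lee. A theory of synchronous relational interfaces. \emph{ACM Trans. Program. Lang. Syst.}, 33(4), 2011.
\bibitem{kas} E. S. Kim, M. Arcak, and S. A. Seshia. Flexible computational pipelines for robust abstraction-based control synthesis. In \emph{CAV}, 2019. arXiv:1905.09503.
\bibitem{pt} V. Preoteasa and S. Tripakis. Towards compositional feedback in non-deterministic and non-input-receptive systems. In \emph{LICS}, 2016. arXiv:1510.06379.
\bibitem{rcrs} V. Preoteasa, I. Dragomir, and S. Tripakis. The refinement calculus of reactive systems. arXiv:1710.03979, 2017.
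\bibitem{cbd} T. Beckers, J. Drgo\v{n}a, and T. X. Nghiem. $\partial$CBDs: Differentiable causal block diagrams. arXiv:2602.07581, 2026.
\bibitem{fk} P. Franek and M. Kr\v{c}\'al. Robust satisfiability of systems of equations. \emph{J. ACM}, 62(4), 2015. arXiv:1402.0858.
\bibitem{stenger} F. Stenger. Computing the topological degree of a mapping in $\R^n$. \emph{Numer. Math.}, 25, 1975.
\bibitem{km} T. Kaczynski and M. Mrozek. The cubical cohomology ring: an algorithmic approach. \emph{Found. Comput. Math.}, 13, 2013.
\bibitem{dechter} R. Dechter. Bucket elimination: a unifying framework for reasoning. \emph{Artificial Intelligence}, 113, 1999.
\bibitem{oneill} B. O'Neill. Essential sets and fixed points. \emph{Amer. J. Math.}, 75(3):497--509, 1953.
\bibitem{hh} E. Hauk and S. Hurkens. On forward induction and evolutionary and strategic stability. \emph{J. Econom. Theory}, 106:66--90, 2002.
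\bibitem{glp} S. Govindan, R. Laraki, and L. Pahl. O'Neill's theorem for games. \emph{Math. Oper. Res.}, 2025. doi:10.1287/moor.2022.0304.
\bibitem{jiang} B. Jiang. \emph{Lectures on Nielsen Fixed Point Theory}. American Mathematical Society, 1983.
\bibitem{hatcher} A. Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\end{thebibliography}
\end{document}
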